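# A sharp size limit on agreement among reciprocally coupled hard winner-take-all circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Models of cortex often distribute a decision over many winner-take-all (WTA) circuits and rely on reciprocal excitation to make them agree. This excitation must overcome each circuit's hold on its own winner, yet it cannot be increased at will without destabilizing the network. We ask how many circuits can be bound into one decision in this way. We consider identical linear-threshold WTAs in the hard regime, with self-excitation $\alpha>1$, inhibitory loop gain $\beta$, and ratio $\tau$ of inhibitory to excitatory time constants. The coupling is symmetric and excitatory, and every configuration of winners is required to be linearly stable. We prove that $n$ such circuits can be wired to agree under every common constant stimulus if and only if $n(\alpha-1)<\min(\beta,1/\tau)$. The limit holds for all wirings, even with any number of additional, tonically driven hard WTAs. For networks that connect only units representing the same alternative, we obtain a sharp lower bound on the number of different winners that can coexist. If all circuits also receive the same total weight, we give an exact criterion for global synchrony, and we show that, at fixed total weight, some single stimulus has exponentially many stable states in $n$. Soft circuits and unidirectional connections each escape the limit.

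## 1 Introduction

A WTA circuit consists of excitatory units that compete through shared inhibition. Because inhibition in cortex is mostly local, a decision involving a large population is naturally modeled by many small WTAs joined by long-range excitation. Rutishauser, Douglas and Slotine (2011) studied such assemblies and derived upper bounds on the coupling for stability. They also observed that a bidirectional connection has two opposing effects: it promotes synchrony between two circuits, and it uses up their margin of stability. They argued that synchrony follows once the synchronized dynamics are stable.

That argument applies near a state in which the circuits already have the same winner. But a hard WTA has hysteresis, and it can keep a winner that its neighbors do not share. A network might therefore be stable and still hold contradictory decisions indefinitely, although all of its circuits see the same evidence. How many hard WTAs can be coupled so that this never happens?

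Earlier work treats related cases. Sufficiently weak coupling preserves the stable patterns of uncoupled bistable units (MacKay & Sepulchre, 1995). Sufficiently strong diffusive coupling synchronizes a class of bistable networks (Villani & Scardovi, 2024), but strong excitatory coupling causes runaway activity instead. The competitive layer model has nearly the architecture considered here, and conditions are known under which each of its columns selects a single winner (Wersing, Steil, & Ritter, 2001). The closest result we know is combinatorial. Ban and Linial (2016, Theorem 5) showed that every non-complete, unweighted regular graph has a nontrivial two-coloring that is stable under some uniform voting threshold. At fixed degree they obtained linearly many such colorings. Our problem involves arbitrary weights, graded activities that depend on the entire pattern of winners, and a dynamical constraint on the coupling.

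We find that the answer is a small number. Among symmetric excitatory networks in which every winner configuration is linearly stable, $n$ hard WTAs can be made to agree for all common stimuli exactly when

$$n(\alpha-1)<\min(\beta,1/\tau). \tag{1}$$

For the parameters in the simulations of coupled WTAs by Rutishauser et al. (2011), this permits two circuits.

The proof adds a fictitious global inhibition that penalizes whichever alternative is popular. If this inhibition is weaker than $\alpha-1$, every circuit still has a single winner at minimum energy. Its effect on a consensus grows with $n$, however, and eventually breaks it. At the resulting state, the fictitious inhibition is indistinguishable from a common stimulus. This device is a continuous counterpart of Ban and Linial's passage to the complementary graph.

## 2 Results

We first define the networks and the energy used to analyze them. We then prove that (1) is necessary for arbitrary wiring and that all-to-all coupling attains it. Next we describe the disagreement present in larger networks. Finally we give two architectures that avoid the limit. All results are analytical.

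### 2.1 Networks of reciprocally coupled WTAs

Each module $m$ has $q\ge2$ excitatory units $x_{m1},\dots,x_{mq}\ge0$, one for each alternative, and one inhibitory unit. With $f(z)=\max(z,0)$ and $X_m=\sum_kx_{mk}$, the dynamics are

$$\dot x_{mk}+x_{mk}=f\big(I_{mk}+\alpha x_{mk}+(Cx)_{mk}-y_m\big),\qquad \tau\dot y_m+y_m=\beta X_m. \tag{2}$$

This is the model of Rutishauser et al. (2011) with unit load. In their notation $\beta=\beta_1\beta_2$, and $y_m$ is $\beta_1$ times the inhibitory rate. Excitatory thresholds are absorbed into the constant inputs $I_{mk}$, which may therefore have either sign. The inhibitory threshold is zero (see Appendix B).

The matrix $C$ is symmetric and nonnegative, and it vanishes within each module. Otherwise any unit may be connected to any other. We write

$$h=\alpha-1,\qquad d=\beta-h,\qquad \mu=\min(\beta,1/\tau),\qquad W=h+C.$$

A scalar added to a matrix stands for that multiple of the identity, and $|\cdot|$ applied to a vector is the Euclidean norm. Modules are *hard*, meaning $h>0$, unless stated otherwise.

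A *selection* $\sigma$ consists of one excitatory unit from each module. Let $W_\sigma$ be the corresponding principal submatrix of $W$, and put

$$\rho=\max_\sigma\lambda_{\max}(W_\sigma).$$

Suppose exactly the units of $\sigma$ are above threshold. The eigenvalues of the Jacobian are then $-1$ and the roots $z$ of

$$\tau z^2+(1-\tau w)z+\beta-w=0,$$

where $w$ ranges over the eigenvalues of $W_\sigma$. All winner configurations are therefore linearly stable if and only if

$$\rho<\mu. \tag{3}$$

We call such a network *admissible*.

### 2.2 Decisions and unanimity

A common stimulus $s\in\mathbb R^q$ enters through

$$I_{mk}=u_ms_k+J_{mk}.$$

Here $u_m\ge0$ is the sensitivity of module $m$, normalized so that $\max_mu_m=1$, and $J_{mk}\ge0$ is a fixed tonic drive. Modules with $u_m>0$ are *voters*. The others are *helpers*, and we assume that each helper has at least one unit with $J_{mk}>0$.

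A *decision* is an equilibrium at which every module has exactly one active excitatory unit, with all its other excitatory units strictly below threshold. In an admissible network a decision is exponentially stable and persists under small changes of the inputs and weights.

The network is *unanimous* if, for every stimulus and in every decision, all voters have the same winner. This is a weak requirement, since it ignores transients, unstable equilibria and the winners of the helpers.

Some results concern a simpler class. A network of $n$ modules is *plain* if all $u_m=1$, $J=0$, and connections join like units only:

$$(Cx)_{mk}=\sum_l\Gamma_{ml}x_{lk}.$$

The $n\times n$ matrix $\Gamma$ is symmetric and nonnegative, with zero diagonal and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. We have $W_\sigma\le h+\Gamma$ entrywise, with equality when all winners agree. Hence $\rho=h+\lambda_1$ by the Perron–Frobenius theorem. A plain network is *regular* if every row of $\Gamma$ has the same sum $\gamma$, in which case $\lambda_1=\gamma$.

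### 2.3 Energy analysis

Define

$$Q(x)=\beta|X|^2-x^TWx,\qquad E(x)=\tfrac12Q(x)-I^Tx,$$

and let

$$g_{mk}=\frac{\partial E}{\partial x_{mk}}=\beta X_m-(Wx)_{mk}-I_{mk}.$$

The equilibria of (2) are exactly the states with $y=\beta X$ and

$$x\ge0,\qquad g\ge0,\qquad x_{mk}g_{mk}=0\quad\text{for all }m,k. \tag{4}$$

An inactive unit is strictly below threshold when $g_{mk}>0$.

When $X_m$ and the other modules are held fixed, $Q$ is concave in the activities of module $m$. We can therefore concentrate the activity of each module in turn on one unit without increasing $Q$. This gives

$$Q(x)\ge(\beta-\rho)|X|^2\qquad(x\ge0). \tag{5}$$

The same concavity underlies the single-winner theorem of Wersing et al. (2001). The next lemma uses the fact that it survives a global penalty whose strength does not decrease with network size. Let $F_k(x)=\sum_mu_mx_{mk}$ be the total support for alternative $k$.

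**Lemma.** *Consider an admissible network of hard modules. Let $0<\kappa<h$, $t\in\mathbb R^q$ and $M>|u||J|/(\beta-\rho)$. The function*

$$H(x)=\tfrac12Q(x)-J^Tx+\frac\kappa2\sum_k\big(F_k(x)-t_k\big)^2$$

*attains its minimum on $\{x\ge0:\sum_kF_k=M\}$. Every minimizer is a decision of the original network for a stimulus of the form*

$$s_k=\lambda-\kappa(F_k-t_k),\qquad\lambda\in\mathbb R. \tag{6}$$

*If unit $k$ wins in module $m$, then*

$$g_{mj}\ge(h-\kappa)x_{mk}\qquad(j\ne k). \tag{7}$$

*Proof.* A minimizer exists by (5). The constraints are linear, so the Karush–Kuhn–Tucker conditions hold, with a multiplier $\lambda$ for the equality constraint. These conditions are exactly (4) for the stimulus (6).

Suppose $a=x_{mk}>0$, and move all of this activity to another unit $j$ of the same module. The constraints and $X_m$ are unchanged. Since $H$ is quadratic and $g_{mk}=0$, it changes by

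$$a\,g_{mj}-(h-\kappa u_m^2)a^2.$$

This cannot be negative, which proves (7). In particular $g_{mj}>0$, so $x_{mj}=0$.

It remains to exclude silent modules. In a silent module $g_{mk}\le-I_{mk}$, so none of its inputs can be positive. This excludes silent helpers. For the voters, use $x^Tg=0$, $|x|\le|X|$ and $|X|\ge M/|u|$ to obtain

$$\sum_ks_kF_k=Q(x)-J^Tx\ge|X|\big((\beta-\rho)|X|-|J|\big)>0.$$

Some $s_k$ is therefore positive, and every voter has a positive input. ∎

### 2.4 Unanimity of WTA networks with arbitrary wiring

We now show that, with enough voters, the minimizer cannot be a consensus.

**Theorem 1.** *If an admissible network of hard modules, as defined in sections 2.1 and 2.2, is unanimous, then*

$$(\alpha-1)\sum_mu_m^2\;\le\;\rho\;<\;\min(\beta,1/\tau). \tag{8}$$

*In particular, $n$ equally sensitive voters must satisfy (1), whatever the symmetric excitatory wiring, the tonic drives and the number of helpers.*

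*Proof.* Apply the Lemma with $t=0$ and any permitted $\kappa$ and $M$. By unanimity all voters have the same winner, say alternative 1. Then $F_1=M$ and $F_2=0$, so (6) gives $s_2=s_1+\kappa M$.

For each voter, $g_{m2}\ge0$ implies $\beta X_m\ge u_ms_2$. Multiply by $u_m$ and sum over the voters:

$$\beta M\ge(s_1+\kappa M)|u|^2. \tag{9}$$

Let $\sigma$ be the selection of all winners, including those of the helpers, and let $J_\sigma$ be the vector of their tonic drives. Their equilibrium equations are

$$(\beta-W_\sigma)X=s_1u+J_\sigma.$$

The inverse of $\beta-W_\sigma$ is positive definite and has norm at most $1/(\beta-\rho)$. Since $M=u^TX$,

$$(\beta-\rho)M\le\max(s_1,0)|u|^2+|u||J|.$$

By the choice of $M$ it follows that $s_1>0$ and $s_1|u|^2\ge(\beta-\rho)M-|u||J|$. Substituting in (9) yields

$$\kappa|u|^2\le\rho+|u||J|/M.$$

Letting $M\to\infty$ and then $\kappa\uparrow h$ proves the first inequality in (8). The second is (3). ∎

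#### 2.4.1 Example

Rutishauser et al. (2011) simulate a coupled pair with $\alpha=1.3$, $\beta=0.7$, $\tau=1$ and $\gamma=0.15$. Take $q=2$ and $s=(1,1)$, and give the two modules opposite winners. Each winner has activity $1/d=2.5$, and each loser has

$$g=0.7\cdot2.5-0.15\cdot2.5-1=0.375>0.$$

The pair can thus disagree stably, although it obeys their bound $\gamma<2\sqrt\beta-\alpha\approx0.37$. The next section shows that any $\gamma$ strictly between $0.3$ and $0.4$ repairs this. For three equally sensitive voters no repair exists, because $3\cdot0.3>0.7$.

### 2.5 Synchrony of regularly coupled WTAs

Can the bound be attained? For regular networks we can characterize a property stronger than unanimity. Say that a network *synchronizes* if, for every constant stimulus and every initial state with $x\ge0$, all differences $x_{mk}-x_{lk}$ and $y_m-y_l$ tend to zero.

**Theorem 2.** *Consider a regular network of $n\ge2$ modules, hard or soft ($\alpha>0$), with $h+\gamma<\mu$. It synchronizes if and only if*

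$$\alpha+\lambda_2<1. \tag{10}$$

The sufficiency of (10) parallels the spectral condition of Villani and Scardovi (2024) for diffusive coupling.

*Proof.* Write $x=\bar x+z$, where $\bar x$ replaces each $x_{mk}$ by its average over modules. Each vector $z_k=(z_{mk})_m$ is orthogonal to the all-ones vector $\mathbf 1$. Regularity gives $Q(x)=Q(\bar x)+Q(z)$, with

$$Q(z)=\beta\Big|\sum_kz_k\Big|^2-\sum_kz_k^T(h+\Gamma)z_k.$$

Assume (10), so that $Q(z)>0$ for $z\ne0$. The stimulus and the gradient of $Q$ at $\bar x$ are constant across modules, and hence orthogonal to $z$. At an equilibrium, (4) therefore gives

$$Q(z)=g^Tz=-g^T\bar x\le0.$$

Thus $z=0$ at every equilibrium. Every trajectory approaches the set of equilibria (Appendix A), so the network synchronizes.

Conversely, assume $h+\lambda_2\ge0$. Minimize $Q/2$ over the compact set of $x\ge0$ with $F_k=n$ for every $k$. Every minimizer satisfies (4), with the Lagrange multipliers as stimulus. The only synchronous feasible point has all $x_{mk}=1$.

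Let $v\perp\mathbf1$ be a small eigenvector of $\Gamma$ for $\lambda_2$. Perturbing the synchronous point by $z_1=v$ and $z_2=-v$ changes $Q$ by $-2(h+\lambda_2)|v|^2\le0$. Hence some minimizer is not synchronous. It is an equilibrium, so the network does not synchronize. ∎

Now connect every pair of modules with the same weight $\gamma_0$. Then $\lambda_2=-\gamma_0$ and $\rho=h+(n-1)\gamma_0$. This network is admissible and synchronizes exactly when

$$h<\gamma_0<\frac{\mu-h}{n-1}. \tag{11}$$

The interval is nonempty exactly when $nh<\mu$. Together with Theorem 1, this answers our question.

**Corollary.** *An admissible, unanimous network of hard modules with $n\ge2$ equally sensitive voters exists if and only if (1) holds. When it exists, uniform all-to-all coupling of like units without helpers suffices, and that network synchronizes.*

### 2.6 Disagreement beyond the size limit

Theorem 1 leaves open the possibility that larger networks fail only through one dissenting module, or only for finely tuned stimuli. For plain networks we can exclude both.

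**Theorem 3.** *Consider an admissible plain network of $n$ hard modules, and let $K=\lfloor\rho/h\rfloor$.*

*(a) Some positive stimulus has a decision with at least $\min(q,\lceil n/K\rceil)$ different winners.*

*(b) Let $q=2$. For every $p\in[0,1]$, some stimulus has a decision in which the fraction of excitatory activity carried by alternative 1 differs from $p$ by less than $\beta/(nh)$. If both alternatives win somewhere in this decision, its pattern of winners remains a decision when $s_1$ is multiplied by any factor strictly between $\theta$ and $1/\theta$, where $\theta=1-h/(2\beta)$.*

*Proof.* If alternative $k$ wins on a nonempty set $S$ of modules, its activities there are $s_k(d-\Gamma_S)^{-1}\mathbf1$, where $\Gamma_S$ is the principal submatrix on $S$. Consequently

$$s_k>0,\qquad(\beta-\rho)F_k\le s_k|S|. \tag{12}$$

(a) Apply the Lemma with $t=0$, $M=1$, and $\kappa$ so close to $h$ that $\rho/\kappa<K+1$. If every alternative wins somewhere, we are done.

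Otherwise let $j$ be unused, and let $k$ win on a nonempty set $S$. Then $s_j=s_k+\kappa F_k>0$. Summing $g_{mj}\ge0$ over $S$ and using (12) gives

$$\beta F_k\ge|S|(s_k+\kappa F_k)\ge(\beta-\rho+\kappa|S|)F_k.$$

Hence $|S|\le K$ for every winning alternative, and at least $\lceil n/K\rceil$ alternatives are used.

(b) Apply the Lemma with $\kappa=h/2$, $M=1$ and $t=(p,1-p)$. By (6), $s_1-s_2=h(p-F_1)$. Summing $g_{m1}\ge0$ over all modules gives $s_1\le\beta/n$. If $F_1<p$, then $F_2>0$, so $s_2>0$ by (12), and $p-F_1<\beta/(nh)$. The case $F_1>p$ is symmetric.

By (7), the excitation of each loser, including its stimulus, is at most $\theta$ times its inhibition. Multiplying $s_1$ by $c$ multiplies the activities of alternative 1 by $c$ and leaves the others unchanged. Each ratio of excitation to inhibition is thus multiplied by $c$ or $1/c$, and stays below one when $\theta<c<1/\theta$. ∎

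Part (a) is sharp. Given $K\le n$ with $Kh<\mu$, divide the modules into $\lceil n/K\rceil$ groups, the largest of size $K$. Couple each group all-to-all with a weight just above $h$. This network has $\lfloor\rho/h\rfloor=K$, and by (11) each group has a single winner in every decision.

### 2.7 Large networks

The decisions in Theorem 3(b) belong to different stimuli. We now show that a large regular network has very many decisions for one and the same stimulus. Neither the number of connections per module nor their individual weights are restricted.

**Theorem 4.** *Fix $h>0$, $\beta$, $\tau$ and $\gamma\ge0$ with $h+\gamma<\mu$. There is a constant $c=c(h,\beta,\gamma)>0$ such that every regular network of $n$ modules with row sum $\gamma$ has at least $2^{cn}$ decisions for some nonnegative stimulus.*

We construct small islands of alternative 1 in a background of alternative 2. We then select a linear number of islands that can be switched on and off independently.

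*Proof.* Use the stimulus $(s,1,0,\dots,0)$, where $s>0$ is now a scalar. Alternatives other than 1 and 2 remain strictly below threshold. Let $V$ be the set of modules, and put

$$P=\Gamma/d,\qquad R=\sum_{j\ge0}P^j,\qquad G=\frac d{d-\gamma},\qquad\varepsilon=\tfrac14\log\frac\beta d>0.$$

The matrix $R$ is symmetric and nonnegative. Its row sums equal $G\ge1$, and its diagonal entries are at least 1. Write $R(m,T)=\sum_{l\in T}R_{ml}$. All constants below depend only on $G$ and $\varepsilon$.

*Step 1: A test for decisions.* Give each walk on $V$ a weight equal to the product of the entries of $P$ along it. For $S\subseteq V$, let $a_m(S)$ be the total weight of the walks that start at $m$ and have all later vertices in $S$, including the walk of length zero. Then

$$a_m(S)=1+\sum_{l\in S}P_{ml}a_l(S),\qquad1\le a_m(S)\le a_m(V)=G.$$

Put $b_m(S)=a_m(V\setminus S)$.

Suppose alternative 1 wins on $S$ and alternative 2 elsewhere. The winners' equations give activity $sa_m/d$ on $S$ and $b_m/d$ off $S$. The losing unit among the first two receives excitation $b_m$ on $S$ and $sa_m$ off $S$. Define

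$$\psi_m(S,s)=\log\frac{s\,a_m(S)}{b_m(S)},\qquad\chi_m(S)=\begin{cases}+1,&m\in S,\\-1,&m\notin S.\end{cases}$$

Comparing each loser's excitation with its inhibition shows that the pattern is a decision exactly when

$$\chi_m(S)\,\psi_m(S,s)>-4\varepsilon\quad\text{for all }m. \tag{13}$$

The walks from $m$ that visit a set $T$ have total weight at most $G\,R(m,T)$, as one sees by splitting each at its first visit. Adding $T$ to $S$ therefore changes each of $a_m$ and $b_m$ by at most this amount. Both are at least 1, so

$$|\psi_m(S\cup T,s)-\psi_m(S,s)|\le2G\,R(m,T). \tag{14}$$

Also,

$$\psi_m(\emptyset,s)=\log(s/G)\le0\qquad(s\le G). \tag{15}$$

*Step 2: An island near every module.* Let $A(S)=\sum_{m\in S}a_m(S)$. This is the maximum of

$$2\,\mathbf1^Tz-|z|^2+z^TPz$$

over vectors $z$ supported on $S$, and the maximum is attained at $z_m=a_m(S)$ for $m\in S$. Let $S'$ be obtained from $S$ by flipping the membership of one module $m$. Changing only coordinate $m$ of the maximizer, from $0$ to $a_m(S)$ or back, gives the first of the inequalities

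$$A(S')-A(S)\ge-\chi_m(S)\,a_m(S)^2,\qquad A(V\setminus S')-A(V\setminus S)\ge\chi_m(S)\,b_m(S)^2. \tag{16}$$

The second is the first applied to the complement.

The quantity $A(S)$ is also the total weight of the walks lying entirely in $S$. It is therefore increasing in $S$. The walks through $m$ have total weight at most $G\sum_lR_{lm}=G^2$, so $|A(S')-A(S)|\le G^2$.

We let the stimulus fall as the island grows. Set

$$\delta=\tfrac12(1-e^{-2\varepsilon})\le\varepsilon,\qquad\eta=\delta/G^6,\qquad s_S=Ge^{-\eta A(S)},$$

and define

$$\Phi(S)=\int_0^{A(S)}G^2e^{-2\eta a}\,da+A(V\setminus S)-A(V).$$

Call $m$ *unsettled* in $S$ if $\chi_m(S)\psi_m(S,s_S)<-\varepsilon$. The integrand equals $s_S^2$ at $a=A(S)$, and its derivative is at most $2\eta G^2$ in absolute value for $a\ge0$. By Taylor's formula and (16), flipping an unsettled module increases $\Phi$ by at least

$$\chi_m\,(b_m^2-s_S^2a_m^2)-\eta G^6\;\ge\;(1-e^{-2\varepsilon})\,b_m^2-\delta\;\ge\;\delta.$$

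Start from a singleton $\{v\}$ and flip unsettled modules one at a time. Initially $\Phi\ge-G^2$, and always $\Phi\le G^2/(2\eta)$. The process therefore stops after at most

$$L=\big\lceil\big(G^2+G^2/(2\eta)\big)/\delta\big\rceil$$

flips. It ends at a set $D_v$ of size at most $L+1$, for which no module in $V$ is unsettled.

The set never becomes empty. Indeed, if $S=\{m\}$, then $A(S)=1$ and $\psi_m(S,s_S)\ge-\eta\ge-\varepsilon$, so $m$ is not removed.

The process also stays near $v$. If $m$ is added to the current set $S$, then (14) and (15) give $R(m,S)>\varepsilon/(2G)$. Thus

$$R_{ml}>\frac{\varepsilon}{2G(L+1)}$$

for some $l\in S$. The pairs with this property form an undirected graph of degree at most $\Delta=2G^2(L+1)/\varepsilon$. Every member of $D_v$ is within distance $L$ of $v$ in that graph. Each module consequently belongs to $D_v$ for at most $\Lambda=(1+\Delta)^L$ values of $v$.

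*Step 3: A common stimulus.* The numbers $\log s_{D_v}$ lie in an interval with right endpoint $\log G$ and length $\eta G(L+1)\le\varepsilon(L+1)$. By the pigeonhole principle there are a value $s\le G$ and a set $U$ of at least $n/(L+1)$ starting points such that $|\log s-\log s_{D_v}|\le\varepsilon$ for all $v\in U$. Fix this $s$. Using (15) for the empty set, we have

$$\chi_m(S_0)\,\psi_m(S_0,s)\ge-2\varepsilon\quad\text{for all }m \tag{17}$$

whenever $S_0=\emptyset$ or $S_0=D_v$ with $v\in U$.

*Step 4: Independent islands.* Put $w_{mv}=R(m,D_v)$. Then

$$\sum_{v\in U}w_{mv}\le G\Lambda,\qquad\sum_mw_{mv}\le G(L+1).$$

We thin $U$ by sampling and alteration, using a rule from the theory of sparse packing programs (Bansal, Korula, Nagarajan, & Srinivasan, 2012; Chekuri, Quanrud, & Torres, 2020). Let

$$\omega=\min\Big(\frac12,\frac{\varepsilon}{2G}\Big),\qquad p_0=\frac{\omega^2}{8G^2\Lambda(L+1)}.$$

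Sample each $v\in U$ independently with probability $p_0$. Let $Z_{mv}$ be the sum of $w_{mv'}$ over the sampled $v'\ne v$ with $w_{mv'}\le w_{mv}$. Discard a sampled $v$ if $Z_{mv}>\omega$ for some $m$.

The variables $Z_{mv}$ do not depend on whether $v$ is sampled. Each has mean at most $p_0G\Lambda\le\omega/2$ and variance at most $p_0G\Lambda w_{mv}$. By Chebyshev's inequality, a sampled $v$ is discarded with probability at most

$$\sum_m\frac{4p_0G\Lambda w_{mv}}{\omega^2}\le\frac12.$$

Some outcome therefore leaves a set $U'$ of size at least $cn$, where $c=p_0/(2(L+1))$.

For each $m$, choose $v(m)\in U'$ to maximize $w_{mv}$. Since $v(m)$ was not discarded,

$$\sum_{v\in U',\,v\ne v(m)}w_{mv}\le\omega. \tag{18}$$

If $m\in D_v$, then $w_{mv}\ge1>\omega$. Hence $m$ belongs to no surviving island other than possibly $D_{v(m)}$, and these islands are disjoint.

Take any $B\subseteq U'$ and let $S=\bigcup_{v\in B}D_v$. For a given $m$, put $S_0=D_{v(m)}$ if $v(m)\in B$, and $S_0=\emptyset$ otherwise. Then $\chi_m(S)=\chi_m(S_0)$, and (14), (17) and (18) give

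$$\chi_m(S)\,\psi_m(S,s)\ge-2\varepsilon-2G\omega\ge-3\varepsilon.$$

By (13), $S$ is a decision. The $2^{|U'|}$ choices of $B$ give distinct decisions. ∎

### 2.8 Soft WTAs and unidirectional coupling

The size limit depends on both hardness and reciprocity.

**Soft modules.** Take any connected regular network with $0<\gamma<\min(1,\mu)$. Connectedness gives $\lambda_2<\gamma$, so we can choose $\alpha$ with

$$\max(\lambda_2,0)<1-\alpha<\gamma.$$

The network synchronizes by Theorem 2. Its synchronous dynamics are those of a single WTA with self-excitation $\alpha+\gamma>1$. Any number of soft modules can thus act together as one hard WTA.

**Unidirectional connections.** Let $0<h<\mu$, and arrange hard modules in a rooted tree, all with input $s$. Each module other than the root also receives like-to-like input of weight $\phi$ from its parent. The Jacobian of every winner configuration is block triangular and stable.

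Put $r=\beta/d$. A module with total input vector $I$ can have winner $k$ in a decision only if $I_k>0$ and $I_j<rI_k$ for all $j\ne k$. If the root has winner $k$, then $s_k>0$ and $s_j<rs_k$. A parent with winner $k$ has activity at least $s_k/d$. For its child to have a different winner $j$, we would need

$$s_k(1+\phi/d)<rs_j<r^2s_k.$$

By induction down the tree, the network is unanimous at every size if $\phi\ge d(r^2-1)$. For $\alpha=1.1$, $\beta=0.8$ and $\tau=1$, the weight $\phi=0.22$ suffices. With the same modules, reciprocal wiring is limited to seven equally sensitive voters.

## 3 Discussion

The tension between synchrony and stability noted by Rutishauser et al. (2011) has an exact form. Unanimity of $n$ equally sensitive hard WTAs requires $\rho\ge n(\alpha-1)$, whereas inhibition can stabilize only $\rho<\min(\beta,1/\tau)$. When $\beta\tau\le1$, the resulting limit can be written $(n-1)(\alpha-1)<d$, where $1/d$ is the gain of an isolated module. At a given hardness, the modules that amplify most strongly are those of which the fewest can be made to agree.

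This suggests a way to build large decision circuits. The feedback that makes the decision hard should lie in the connections between modules, with each module soft on its own. If the modules must hold their winners individually, agreement can be imposed by a hierarchy. In a symmetric network, Theorem 1 requires the most sensitive voter to account for more than a fraction $h/\mu$ of the total squared sensitivity.

The states that prevent agreement may be useful for other purposes. Theorem 3(b) shows that every large admissible plain network of two-unit hard WTAs supports a finely graded range of stable divisions of its activity. This resembles the use of bistable elements in robust neural integrators (Koulakov, Raghavachari, Kepecs, & Lisman, 2002).

Our results have several limits. They establish that stable disagreement exists, but not how often it is reached from a given distribution of initial states. The constant in Theorem 4 is very small, and its proof uses regularity. Helpers are assumed to be hard WTAs, and long-range connections onto inhibitory units (Rutishauser, Slotine, & Douglas, 2012) lie outside the model.

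Finally, our proofs choose the stimulus. They do not settle what happens for a prescribed stimulus, such as an exact tie. The corresponding question for majority voting on regular graphs is the internal partition conjecture (Ban & Linial, 2016), which to our knowledge remains open in general.

## 4 Appendix

### 4.1 Appendix A: Convergence of plain networks

We use the Lyapunov function of Seung, Richardson, Lagarias and Hopfield (1998), and include the calculation for completeness. Consider a plain network, hard or soft, with $\lambda_{\max}(W)=\rho<\mu$. Choose $\nu$ with $\max(\rho,0)<\nu<1/\tau$.

Put $z_{mk}=(Wx)_{mk}+I_{mk}-y_m$, so that $\dot x=\max(-x,z)$ componentwise. The region $x\ge0$ is forward invariant, and there $z_{mk}\dot x_{mk}\ge\dot x_{mk}^2$. The function

$$\mathcal L_0=z^T\dot x-\tfrac12|\dot x|^2=\tfrac12|z|^2-\tfrac12|\min(x+z,0)|^2$$

is therefore nonnegative. It is continuously differentiable, with $\partial_z\mathcal L_0=\dot x$ and $\partial_x\mathcal L_0=\dot x-z$. Define

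$$\mathcal L=\mathcal L_0+\frac{1/\tau-\nu}{2\beta}\,|\beta X-y|^2+\nu E(x).$$

Using $\beta X-y=\tau\dot y$, the derivatives of its three terms are

$$\dot x^TW\dot x-\dot y^T\dot X+|\dot x|^2-z^T\dot x,$$

$$(1-\nu\tau)\big(\dot y^T\dot X-|\dot y|^2/\beta\big),$$

$$\nu\big(\tau\dot y^T\dot X-z^T\dot x\big).$$

The terms in $\dot y^T\dot X$ cancel, leaving

$$\dot{\mathcal L}\le-(\nu-\rho)|\dot x|^2-\frac{1-\nu\tau}\beta|\dot y|^2.$$

For $x\ge0$ we have $Q(x)\ge(\beta-\max(\rho,0))|X|^2$, so the sublevel sets of $\mathcal L$ in this region are compact. By LaSalle's invariance principle, every trajectory is bounded and approaches the set of equilibria.

### 4.2 Appendix B: Inhibitory thresholds

With an inhibitory threshold $T>0$, the right side of the second equation in (2) becomes $f(\beta X_m-\beta_1T)$. Consider a decision of (2) in which $\beta X_m>\beta_1T$ for every $m$. After lowering all inputs by $\beta_1T$, the same excitatory activities form a decision of the thresholded network, with the same Jacobian. In a plain network this condition can always be met by scaling up the stimulus. For plain networks, the size limit and the patterns of disagreement in Theorems 3 and 4 therefore persist with $T>0$, for a scaled and shifted stimulus.
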